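# The quadratic 0–1 knapsack problem with planar support, and an approximation scheme for planar minimum bisection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quadratic 0–1 knapsack problem (QKP) with a planar underlying graph and cost coefficients of arbitrary sign. For every fixed $\varepsilon>0$ we give a pseudo-polynomial time algorithm whose additive error is at most $\varepsilon$ times the frustration of an optimal solution. For non-negative quadratic costs, the frustration is the total cost of the edges that the solution cuts. The knapsack constraint is never violated, and it may be an equation. As a consequence, minimum bisection in planar graphs has a polynomial time approximation scheme with exact balance. Both results extend to graphs of any fixed orientable genus.

*Keywords:* Knapsack problem; Minimum bisection; Planar graph; Dynamic programming; Approximation scheme

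## 1. Introduction

The *quadratic 0–1 knapsack problem* (QKP) of Gallo et al. [6] is the problem

$$
\begin{aligned}
\text{maximize}\quad & F(\mathbf x)=\sum_{i\in V}c_ix_i+\sum_{(i,j)\in E}c_{ij}x_ix_j\\
\text{subject to}\quad & \sum_{i\in V}a_ix_i\le b,\qquad \mathbf x\in\{0,1\}^n .
\end{aligned}
$$

The simple graph $G=(V,E)$ on $n$ vertices is the *support*, and $\sum_i a_ix_i$ is the *weight* of $\mathbf x$. All data are integers, with $a_i\ge0$ and $b\ge1$. The costs $c_i$ and $c_{ij}$ may have either sign.

Rader and Woeginger [18] solved the QKP with edge series–parallel support in $O(nb^2)$ time, and gave a fully polynomial time approximation scheme for that case when the costs are non-negative. They asked how much further the structure of the support can be exploited. For planar support and non-negative costs, Pferschy and Schauer [15] found a polynomial time approximation scheme (PTAS). With negative costs, no finite ratio is achievable in polynomial time even on trees, unless P = NP [18].

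The standard tool for planar graphs is the layering method of Baker [2]. Its error is proportional to a volume, such as the objective value or the sum of all $|c_{ij}|$. In this paper we make the error proportional to a boundary. Say that $\mathbf x$ *frustrates* the edge $(i,j)$ if $c_{ij}\ge0$ and $x_i\ne x_j$, or if $c_{ij}<0$ and $x_i=x_j$. The *frustration* $\Phi(\mathbf x)$ is the sum of $|c_{ij}|$ over these edges. For planar support we compute, with $n^{O(1/\varepsilon)}b^2$ arithmetic operations, a feasible $\mathbf x$ such that

$$
F(\mathbf x)\ \ge\ F(\mathbf y)-\varepsilon\,\Phi(\mathbf y)\qquad\text{for every feasible }\mathbf y. \tag{1}
$$

The same holds if the weight is prescribed exactly. The error term does not involve the linear costs at all. For example, one half of a square grid with unit quadratic costs has objective value of order $n$, but frustration of order $\sqrt n$.

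This guarantee is strong enough to handle *minimum bisection*, where the vertices must be split into two equal halves by a cheapest cut. To our knowledge, the best polynomial time ratio for planar graphs has been the $O(\log n)$ that Räcke [17] obtained for all graphs. Garg et al. [8] achieve ratio 2 in planar graphs when each side only has to contain a third of the vertices. The closest earlier result is the bicriteria scheme of Fox et al. [5]. It comes within a factor $1+\varepsilon$ of the optimal planar bisection, but its smaller side may contain only $(1/2-\varepsilon)n$ vertices. We obtain the factor $1+\varepsilon$ with no loss of balance.

Our proof uses a family of non-crossing cycles read off from distances in the dual graph, as in Hassin's construction of planar flows [9]. We dissect the graph along pieces of these cycles on which an optimal solution frustrates few edges. Where no such piece is available, we pay for cutting across the cycles. The idea of paying for a cut only where the solution is dense on both sides comes from Mitchell's guillotine subdivisions of the Euclidean plane [12]. The use of Sperner's lemma to keep the parts simple is due to Pilipczuk and Siebertz [16] and Dujmović et al. [4]. The bookkeeping with mutually adjacent connected sets follows Alon et al. [1]. The new step is a choice of separating paths whose total cost over all levels of the recursion is a small fraction of the frustration. No variable of the optimal solution is changed, so its weight is preserved exactly.

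*Organization of the paper.* Section 2 introduces the cycles, and Section 3 constructs the dissection. Section 4 gives two dynamic programs, from which Section 5 derives the approximation schemes. Section 6 treats bounded genus. Section 7 shows the limits of guarantee (1), and Section 8 lists open questions.

## 2. Planar graphs and level cycles

In Sections 2 and 3, $G$ is a simple triangulation of the sphere with $n\ge4$ vertices. Every edge $e$ has a *length* $\ell_e\ge0$, and $\ell(S)$ denotes the total length of an edge set $S$.

Let $\Gamma$ be the barycentric subdivision of $G$. Its *nodes* are the vertices, edges and faces of $G$, and two nodes are joined by a *link* if they are incident. The words vertex, edge and face refer to $G$ unless stated otherwise. The graph $\Gamma$ is a simple triangulation with $O(n)$ nodes, and each of its triangles consists of a vertex, an edge and a face. We view paths and cycles of $G$, and of its dual $G^*$, as paths and cycles of $\Gamma$. Two disjoint node sets *touch* if a link joins them.

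Fix a root face $r$ and a shortest path tree $T$ of $G^*$ with root $r$. Let $d(f)$ be the distance of face $f$ from $r$. The *descent* from $f$ is the path from $f$ to $r$ in $T$. In $\Gamma$ it alternates between faces and edges.

For $t>0$, let $I$ be a component of the subgraph of $G^*$ induced by $\{f: d(f)\ge t\}$. The faces with $d(f)<t$ are connected through $T$, and every other component is adjacent to them. Hence both $I$ and its complement are connected in $G^*$. By planar duality, the edges leaving $I$ form a simple cycle $C$ of $G$.

We call $C$ a *level cycle*, and say that it *encloses* the faces in $I$. Its *inside* is the side that does not contain $r$. Its *thickness* $\lambda(C)$ is the measure of the set of values $t$ for which $I$ is a component.

Any two of the sets $I$ are nested or disjoint. So there are $O(n)$ level cycles, and they can be listed in polynomial time.

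**Lemma 2.1.**

(a) *Every edge $e$ satisfies $\sum_{C\ni e}\lambda(C)\le \ell_e$, with equality if $e\in T$.*

(b) *The descent from $f$ contains exactly one edge of a level cycle $C$ if $C$ encloses $f$, and none otherwise. It meets the cycles enclosing $f$ in order from inner to outer, possibly several at the same edge.*

**Proof.** Let $e$ separate the faces $f$ and $f'$, with $d(f')\le d(f)$. Then $e$ leaves a component at level $t$ if and only if $d(f')<t\le d(f)$, and in that case it leaves exactly one. The sum in (a) therefore equals $d(f)-d(f')$, which proves (a).

Now let $C$ bound the component $I$ at level $t$. The faces with $d\ge t$ form an initial segment of the descent from $f$. This segment is connected and excludes $r$. It lies in $I$ if $f\in I$, and is disjoint from $I$ otherwise. A larger set $I$ containing $f$ gives a segment that is at least as long. This proves (b). □

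## 3. Dissections

Throughout this section we fix an integer $m\ge1$ and an arbitrary set $S$ of *marked* edges. Later, $S$ will be the set of edges frustrated by an optimal solution. The construction depends on $S$ and is used only in the analysis.

**Definition 3.1.** A *region* is a node set $\Omega$ with $r\notin\Omega$, together with node sets $W_1,\dots,W_k$, $1\le k\le3$, called its *walls*, such that

- the walls are connected, disjoint, and touch each other pairwise, and
- $\Omega$ is a component of $\Gamma-(W_1\cup\dots\cup W_k)$ and touches every wall.

We first join the nodes of a region to its walls by sets called legs. We then combine at most three legs into a new wall.

### 3.1. Legs

Fix a region $\Omega$. A *border node* is a node of $\Omega$ with a neighbor outside $\Omega$. Such a neighbor lies in a wall.

A level cycle is *sparse* if it lies entirely in $\Omega$ and contains at most $m$ marked edges. A sparse cycle is *maximal* if its set of enclosed faces is maximal among sparse cycles.

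An *exit* of an edge $e\in\Omega$ is a subpath of a level cycle that starts at $e$, stays in $\Omega$, ends at a border node, and contains at most $m$ marked edges.

The complement of $\Omega$ is connected, because the union of the walls is connected and touches every other component. The complement also contains $r$ and avoids every sparse cycle. Hence:

$$
\text{Every node strictly inside a sparse cycle lies in }\Omega\text{ and is not a border node.} \tag{2}
$$

The *leg* of a face $f\in\Omega$ is built in three steps.

1. If a sparse cycle encloses $f$, put the maximal such cycle into the leg, and start at the edge where the descent from $f$ meets it. Otherwise start at $f$.
2. Follow the descent from the starting node. Stop at the first node, possibly the starting node itself, that is a border node or an edge with an exit. Put the traversed path into the leg.
3. If the last node is not a border node, add one of its exits.

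The path in Step 2 stays in $\Omega$, since it cannot leave without passing a border node. It must stop, since $r\notin\Omega$. The edges on this path, other than its first and last nodes, are the *paid* edges of the leg.

Now let $u\in\Omega$ be a vertex or an edge. If $u$ is a border node, its leg is $\{u\}$. Otherwise choose a face $f$ incident with $u$, which necessarily lies in $\Omega$. The leg of $u$ is the leg of $f$, with $u$ added if no sparse cycle encloses $f$. It has the same paid edges as the leg of $f$.

**Lemma 3.2.** *The leg of a node $u\in\Omega$ has the following properties.*

(a) *It is a connected subset of $\Omega$ and contains a border node.*

(b) *It contains $u$, or it contains a maximal sparse cycle that has $u$ strictly inside.*

(c) *Its paid edges belong to $T$, have no exit, and lie on no sparse cycle. Every level cycle contains at most one of them.*

**Proof.** Part (a) holds by construction. Let $f$ be the face from which the leg is built, if there is one. The leg can fail to contain $u$ only if Step 1 inserts a cycle. Then $u$ equals $f$ or is incident with $f$, so it lies on that cycle or strictly inside it. This proves (b).

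A paid edge has no exit, since Step 2 did not stop there. By Lemma 2.1(b), the descent meets no sparse cycle after the starting node, and it meets each level cycle at most once. This proves (c). □

### 3.2. Walls

**Lemma 3.3.** *Every region $\Omega$ contains a connected set $W$ that is the union of at most three legs and touches all walls of $\Omega$.*

**Proof.** Give color $i$ to the nodes of $W_i$. Give each node of $\Omega$ the color of some wall touched by its leg. We claim that some triangle of $\Gamma$ has a node in $\Omega$ and carries all $k$ colors.

For $k=1$ this is clear. For $k=2$, take a path from $W_1$ to $W_2$ whose interior is non-empty and lies in $\Omega$. One of its links carries both colors, and a triangle containing that link will do.

Let $k=3$, and let $Q$ be the union of the walls. The induced plane graph $\Gamma[Q]$ is connected. So the face $\Delta$ of $\Gamma[Q]$ that contains $\Omega$ is an open disc bounded by a closed walk. Since $\Gamma[Q]$ is induced, every link running through $\Delta$ has an end in $\Delta$. The triangles in $\Delta$ are connected to each other across such links. It follows that each of them has a node in $\Delta$, and that the nodes in $\Delta$ form a connected set. This set is $\Omega$.

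All three colors occur on the boundary walk of $\Delta$, and each occupies a single interval of it. Indeed, otherwise four positions on the walk would alternate between some $W_i$ and $Q\setminus W_i$. Join the two positions in $W_i$ by an arc through $\Delta$ and by a path in $W_i$. The resulting closed curve avoids $Q\setminus W_i$ and separates the other two positions. This is impossible, as $Q\setminus W_i$ is connected. Sperner's lemma now gives a triangle in $\Delta$ with three colors, and the claim is proved.

Let $W$ be the union of the legs of those nodes of the triangle that lie in $\Omega$. It touches the walls whose colors these nodes carry. Let $f$ be the face among the three nodes of the triangle.

Suppose that no sparse cycle encloses $f$. Then no node of the triangle is strictly inside a sparse cycle. By Lemma 3.2(b), $W$ contains all nodes of the triangle that lie in $\Omega$. Hence $W$ is connected, and it also touches the walls that contain the remaining nodes.

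Suppose instead that a maximal sparse cycle $C$ encloses $f$. All three nodes lie on or inside $C$, so they lie in $\Omega$ by (2). Thus $W$ touches all walls. The leg of $f$ contains $C$. To see that $W$ is connected, we check that the leg of every node $u$ of the triangle meets $C$. If this leg contains $u$, it connects $u$ to a border node, and so it meets $C$ by (2). Otherwise it contains a maximal sparse cycle with $u$ strictly inside. That cycle encloses $f$, and therefore equals $C$. □

Let $\Omega'$ be a component of $\Omega\setminus W$. It touches $W$, and all its neighbors lie in $W\cup W_1\cup\dots\cup W_k$. It cannot touch four of these sets, since together with $\Omega'$ they would form a $K_5$ minor of $\Gamma$. Hence $\Omega'$ is again a region, whose walls are those of the sets that it touches.

We start with the region $\Gamma-r$ and its single wall $\{r\}$. In every region we build the set $W$ of Lemma 3.3, and then recurse on the components of $\Omega\setminus W$. The outcome is called a *dissection*. Its walls partition the nodes of $\Gamma$. Let $D$ be the set of all paid edges of the legs used in its walls.

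### 3.3. The cost of a dissection

The next bound does not depend on the depth of the recursion.

**Theorem 3.4.** *Every dissection satisfies $\ell(D)\le 3\,\ell(S)/m$.*

**Proof.** Fix a level cycle $C$. Let $N$ be the number of regions whose new wall has a paid edge on $C$. Choose one such edge for each of these regions. The chosen edges are distinct, since the walls are disjoint. We claim that

$$
Nm\le |C\cap S|. \tag{3}
$$

Let $e$ be the edge chosen for a region $\Omega$, and suppose that $C\not\subseteq\Omega$. Walk from $e$ along $C$, in either direction, for as long as the walk stays in $\Omega$. The walk ends at a border node. It is not an exit, by Lemma 3.2(c). So it contains at least $m$ marked edges other than $e$.

Suppose $N=1$. If $C\not\subseteq\Omega$, the observation above proves (3). If $C\subseteq\Omega$, then (3) holds because $C$ is not sparse, again by Lemma 3.2(c).

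Suppose $N\ge2$. The chosen edges divide $C$ into $N$ arcs. Consider one arc, whose ends $e$ and $e'$ were chosen for regions $\Omega$ and $\Omega'$. By symmetry, assume that $\Omega$ is not an ancestor of $\Omega'$ in the recursion. Then the wall built in $\Omega'$ is disjoint from $\Omega$, so $e'\notin\Omega$. The observation shows that the interior of the arc contains at least $m$ marked edges. Summing over the arcs proves (3).

Each wall has at most three paid edges on $C$. Hence $|C\cap D|\le 3N\le 3|C\cap S|/m$. As $D\subseteq T$, Lemma 2.1(a) gives

$$
\ell(D)=\sum_C\lambda(C)\,|C\cap D|\le\frac3m\sum_C\lambda(C)\,|C\cap S|\le\frac3m\,\ell(S). \qquad\square
$$

## 4. Dynamic programming algorithms

It is convenient to work with a minimization problem. Every edge $e=(i,j)$ has a length $\ell_e\ge0$ and a parity $\sigma_e\in\{0,1\}$. It is *frustrated* by $\mathbf x$ if $x_i+x_j\not\equiv\sigma_e\pmod 2$, and $\Phi(\mathbf x)$ is the total length of the frustrated edges. A *penalty function* has the form

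$$
P(\mathbf x)=\sum_{i\in V}p_i(x_i)+\Phi(\mathbf x).
$$

Its *coefficients* are the integers $p_i(0)$, $p_i(1)$ and $\ell_e$. Let $G$ be planar. After adding vertices with zero data and edges of length zero, we may assume that $G$ is as in Section 2. Let $0<\varepsilon\le1$ and $m=\lceil3/\varepsilon\rceil$.

A *labeling* gives each vertex a label in $\{0,1\}$, each edge a label in $\{0,1,*\}$, and each face the label $*$. A label $t\ne *$ on the edge $e=(i,j)$, $i<j$, requires label $t$ on $i$ and label $t+\sigma_e \bmod 2$ on $j$. The label $*$ requires nothing. A labeling of a node set is *valid* if it satisfies all requirements between nodes of that set.

A vertex $i$ with label $t$ has weight $a_it$ and cost $p_i(t)$. An edge $e$ with label $*$ has cost $\ell_e$. All other weights and costs are zero. In a valid labeling of $\Gamma$, every frustrated edge is starred. So its vertex labels form a vector $\mathbf x$ of the same weight, and $P(\mathbf x)$ is at most the cost of the labeling.

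A *strand* is one of the following labeled sets:

- a single node with any of its labels;
- a subpath of a descent, with all labels equal to $*$;
- a level cycle or a subpath of one, with a valid labeling that has at most $m+3$ stars.

There are $O(n^3)$ underlying sets. In the third case, the labels on a maximal segment without stars are determined by any one of them. Each set therefore has at most $(n+1)^{m+3}2^{m+4}$ such labelings.

A *pattern* is a non-empty union of at most 12 strands that agree on common nodes. There are $n^{O(m)}$ patterns.

**Definition 4.1.** Take at most three patterns that agree on common nodes, and let $\Omega$ be a component of the graph obtained from $\Gamma$ by deleting their nodes. Let $\zeta$ be the labeling they induce on the neighbors of $\Omega$ outside $\Omega$. The pair $s=(\Omega,\zeta)$ is a *state*. Taking no pattern gives the *root state* $s_0$.

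There are $n^{O(m)}$ states. A *move* from $s=(\Omega,\zeta)$ is a pattern, with node set $W\subseteq\Omega$ and labeling $\omega$, such that

- $\zeta\cup\omega$ is valid, and
- every component of $\Omega\setminus W$, with the labels that $\zeta\cup\omega$ gives to its neighbors, is a state.

These states are the *successors* of the move.

By induction on $|\Omega|$, define $\mathcal L(s)$ as the set of labelings of $\Omega$ that consist of a move together with one member of $\mathcal L(s')$ for each successor $s'$. No link joins different successors. So every member of $\mathcal L(s)$ is valid together with $\zeta$.

**Lemma 4.2.** *For every $\mathbf y\in\{0,1\}^n$, some labeling in $\mathcal L(s_0)$ has vertex labels $\mathbf y$ and cost at most $P(\mathbf y)+\varepsilon\Phi(\mathbf y)$.*

**Proof.** Let $S$ be the set of edges frustrated by $\mathbf y$. Take a dissection for $S$ and $m$, with paid edges $D$. Label the vertices by $\mathbf y$, and star all faces and all edges in $S\cup D$. Give every other edge the label that agrees with its ends. This labeling $z$ is valid. Its cost is at most $P(\mathbf y)+\ell(D)$, and $\ell(D)\le\varepsilon\Phi(\mathbf y)$ by Theorem 3.4.

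We check that $z$ restricts to a pattern on every wall. This is clear for $\{r\}$. Every leg of any other wall is the union of at most four sets:

- the node $u$, if it was added;
- the sparse cycle or the starting face of Step 1;
- the interior of the path of Step 2;
- the last node of that path, or its exit.

The third set consists of faces and paid edges, so all its labels are stars. A sparse cycle or an exit contains at most $m$ edges of $S$. Since the walls are disjoint, its edges in $D$ were paid by its own wall, and there are at most three of these by Lemma 3.2(c). Hence each of the four sets, if non-empty, is a strand, and the wall is a pattern.

Thus every region of the dissection gives a state, and the wall built in it gives a move. By induction on the size of the region, the restriction of $z$ belongs to the corresponding set $\mathcal L(s)$. Finally, $\{r\}$ is a move from $s_0$. □

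### 4.1. A program indexed by weights

For a state $s$ and $0\le A\le b$, let $\alpha[s;A]$ be the least cost of a member of $\mathcal L(s)$ with weight $A$, or $\infty$ if there is none. By the definition of $\mathcal L(s)$,

$$
\alpha[s;A]=\min\Big\{\operatorname{cost}(\omega)+\sum_{j}\alpha[s_j;A_j]\ :\ \operatorname{weight}(\omega)+\sum_jA_j=A\Big\}.
$$

The minimum ranges over all moves $\omega$ from $s$, with successors $s_1,s_2,\dots$, and over all integers $A_j\ge0$.

We process the states by increasing size. A move has $O(n)$ successors, and merging their tables one at a time takes $O(nb^2)$ operations. Backtracking from $\alpha[s_0;A]$ produces a valid labeling, whose cost is bounded by Lemma 4.2. We have proved the following.

**Theorem 4.3.** *Let $P$ be a penalty function on a planar graph, and let $0<\varepsilon\le1$. With $n^{O(1/\varepsilon)}b^2$ arithmetic operations one can find, for every attainable weight $A\le b$, a vector $\mathbf x$ of weight $A$ such that*

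$$
P(\mathbf x)\le P(\mathbf y)+\varepsilon\,\Phi(\mathbf y)\qquad\text{for every }\mathbf y\text{ of weight }A .
$$

### 4.2. A program indexed by costs

Suppose that all coefficients of $P$ are non-negative, with sum $U\ge1$. For $0\le B\le U$, let $\beta[s;B]$ be the least weight of a member of $\mathcal L(s)$ with cost $B$. These values satisfy the recursion above with weight and cost interchanged. We backtrack from the least $B$ with $\beta[s_0;B]\le b$. Here $\Phi\le P$, so Lemma 4.2 gives a multiplicative guarantee.

**Theorem 4.4.** *Let $P$ be a penalty function on a planar graph whose coefficients are non-negative and have sum $U\ge1$, and let $0<\varepsilon\le1$. Among the vectors of weight at most $b$, one that minimizes $P$ within a factor $1+\varepsilon$ can be found with $n^{O(1/\varepsilon)}U^2$ arithmetic operations.*

## 5. Approximation schemes

Consider an instance of the QKP. For $e=(i,j)$, put $\ell_e=|c_{ij}|$, and put $\sigma_e=1$ exactly if $c_{ij}<0$. The two definitions of frustration then agree. The identity $2x_ix_j=x_i+x_j-|x_i-x_j|$ gives

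$$
2F(\mathbf x)=\sum_{c_{ij}<0}|c_{ij}|+\sum_{i\in V}\Big(2c_i+\sum_{j\text{ adjacent to }i}c_{ij}\Big)x_i-\Phi(\mathbf x).
$$

So $-2F$ is a penalty function up to an additive constant. We apply Theorem 4.3 and keep the best of the vectors found.

**Theorem 5.1.** *For the QKP with planar support and arbitrary integer costs, and for $0<\varepsilon\le1$, a feasible solution satisfying (1) can be found with $n^{O(1/\varepsilon)}b^2$ arithmetic operations. The same holds for the constraint $\sum_i a_ix_i=b$, whenever it has a solution.*

Next take $p_i=0$ and $\sigma_e=0$ throughout. Then $P(\mathbf x)=\Phi(\mathbf x)$ is the length of the cut defined by $\mathbf x$, and the error in Theorem 4.3 becomes a relative one.

**Theorem 5.2.** *Let $G$ be a planar graph with non-negative integer edge lengths and vertex weights, let $b\ge1$ be the weight of some vertex set, and let $0<\varepsilon\le1$. With $n^{O(1/\varepsilon)}b^2$ arithmetic operations one can find a vertex set of weight exactly $b$ whose cut is within a factor $1+\varepsilon$ of the minimum for that weight. In particular, minimum bisection in planar graphs has a PTAS.*

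For bisection, all weights are 1 and $b=\lfloor n/2\rfloor$. The edge lengths may be encoded in binary.

With a one-sided constraint and non-negative coefficients, the weights may be encoded in binary as well. We use rounding in the manner of Ibarra and Kim [11].

**Theorem 5.3.** *Minimizing a penalty function with non-negative coefficients on a planar graph, subject to $\sum_i a_ix_i\le b$, has a PTAS.*

**Proof.** We may assume that some coefficient is positive. For each positive coefficient $L$, put

$$
K=\frac{\varepsilon L}{4n},\qquad M=\lceil 32n^2/\varepsilon\rceil+8n+1 .
$$

Define $P^\#$ by replacing each coefficient $t\le L$ by $\lceil t/K\rceil$, and each larger coefficient by $M$. The new coefficients have sum $O(n^3/\varepsilon)$. Apply Theorem 4.4 to $P^\#$, and return the best solution over all $L$.

Let $\mathbf y$ be optimal. If $P(\mathbf y)=0$, every run returns a solution of value zero. Otherwise consider the run in which $L$ is the largest term of $P(\mathbf y)$. There are at most $4n$ terms, so

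$$
P^\#(\mathbf y)\le P(\mathbf y)/K+4n\le 16n^2/\varepsilon+4n<M/2 .
$$

The solution $\mathbf x$ of this run has $P^\#(\mathbf x)\le(1+\varepsilon)P^\#(\mathbf y)<M$. It therefore incurs no coefficient larger than $L$, and

$$
P(\mathbf x)\le KP^\#(\mathbf x)\le(1+\varepsilon)\big(P(\mathbf y)+\varepsilon L\big)\le(1+3\varepsilon)P(\mathbf y).
$$

Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

One special case asks for a cheapest edge cut that separates at least $k$ of a given set of terminals from a root vertex. The terminals get equal weights, and a large coefficient $p_i(0)$ keeps the root in the selected set. Duan [3] recently obtained ratio 2 for this problem in planar graphs.

## 6. Graphs of bounded genus

Our algorithms allow arbitrary linear terms, so fixing variables causes no error. This gives a short reduction from surfaces to the plane. Genus means orientable genus, and we use basic facts on embeddings from [14].

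We need two algorithms. For fixed $g$, an embedding of genus at most $g$ can be found in linear time if one exists [13]. A shortest non-separating cycle of an embedded graph can be found in polynomial time [19].

**Lemma 6.1.** *Fix $g\ge0$. Given a penalty function on a graph $G$ of genus at most $g$ and an integer $m\ge1$, one can list with $n^{O((g+1)m)}$ operations a family of triples $(D,X,\xi)$, where $D\subseteq E$, $X\subseteq V$ and $\xi\in\{0,1\}^X$, such that*

- *$G-D-X$ is planar for every triple, and*
- *for every $\mathbf y$, some triple satisfies $\mathbf y|_X=\xi$ and $\ell(D)\le g\,\Phi(\mathbf y)/m$.*

**Proof.** We use induction on $g$. For planar $G$, take $D=X=\emptyset$. Otherwise make $G$ connected by edges of length zero, without raising its genus. Take an embedding of minimum genus, which is cellular. Let $Z$ be a shortest non-separating cycle of the dual graph, and let $\rho$ be its length.

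In the first branch, we put the edges crossed by $Z$ into $D$ and recurse on the remaining graph. Its genus is smaller. This branch serves every $\mathbf y$ with $\rho\le\Phi(\mathbf y)/m$.

For the other branches, cut the surface and the dual graph along $Z$. This gives two copies $Z_1$ and $Z_2$ of $Z$. A dual path from $Z_1$ to $Z_2$, closed by the shorter arc of $Z$, has odd intersection number with $Z$. The resulting closed walk therefore contains a non-separating cycle. Hence the distance from $Z_1$ to $Z_2$ is at least $\rho/2$.

For $0<t\le\rho/2$, let $E_t$ be the set of edges that leave the dual vertices at distance less than $t$ from $Z_1$. There are polynomially many different sets $E_t$, and they contain no edge of $Z_1$ or $Z_2$. The boundary of each dual face crosses this cut an even number of times. So in $G$, the set $E_t$ has even degrees and splits into simple cycles. A closed walk as above crosses $E_t$ an odd number of times. Hence one of these cycles, say $C_t$, is non-separating.

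For each $C_t$, we branch over all assignments to its vertices that frustrate fewer than $2m$ of its edges. We put these vertices into $X$, record their values, and recurse on $G-V(C_t)$, whose genus is smaller. This gives $n^{O(m)}$ branches.

Now let $\mathbf y$ have frustrated set $S$, and suppose that $\rho>\Phi(\mathbf y)/m$. An edge $e$ lies in $E_t$ for a set of values $t$ of measure at most $\ell_e$. Thus

$$
\int_0^{\rho/2}|E_t\cap S|\,dt\le\Phi(\mathbf y)<m\rho ,
$$

and some $t$ has $|E_t\cap S|<2m$. So one of the branches agrees with $\mathbf y$. Passing to a subgraph does not increase the frustration, and the induction is complete. □

Apply the lemma with $g\ge1$ and $m=\lceil2g/\varepsilon\rceil$. For each triple, substitute $\xi$, subtract its weight from the target weight, and drop the terms of $D$. Discard the triple if the new target is negative. The resulting function $P'$ is a planar penalty function plus a constant. Its coefficients and the constant are non-negative if the coefficients of $P$ are. On vectors that agree with $\xi$,

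$$
P'\le P\le P'+\ell(D).
$$

Solve each planar instance with precision $\varepsilon/2$, and keep the best solution. For the triple that serves $\mathbf y$, the additional error $\ell(D)$ is at most $\varepsilon\Phi(\mathbf y)/2$. This proves the following.

**Theorem 6.2.** *For every fixed $g$, Theorems 4.3 and 5.1–5.3 hold for graphs of orientable genus at most $g$. The constants in the exponents then depend on $g$.*

## 7. Negative results

Three restrictions in Theorem 5.1 cannot simply be dropped. For the third, recall that complete graphs are vertex series–parallel in the sense of [18].

**Theorem 7.1.** *Unless P = NP, no algorithm for the QKP with arbitrary integer costs achieves (1)*

(a) *in polynomial time for some fixed $\varepsilon>0$, even if $E=\emptyset$;*

(b) *in time polynomial in the input length, $b$ and $1/\varepsilon$, for planar support;*

(c) *in pseudo-polynomial time for every fixed $\varepsilon>0$, for vertex series–parallel support.*

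**Proof.** If $E=\emptyset$, then $\Phi=0$, and (1) asks for an optimal solution of the ordinary knapsack problem. This proves (a). For the other parts, put $a_i=0$ and $b=1$.

For (b), take a planar graph with $c_i=1$ and $c_{ij}=-1$. Dropping one end of an edge whose ends are both selected never decreases $F$. So the optimum is the size of a largest independent set, which is NP-hard to compute in planar graphs [7]. Since $\Phi<3n$, the choice $\varepsilon=1/(3n)$ makes the error less than 1.

For (c), let $H$ be any graph, and take the complete graph on its vertices as the support. Let $c_i$ be the degree of $i$ in $H$. Let $c_{ij}=-2$ on the edges of $H$, and $c_{ij}=0$ elsewhere. Then $F$ counts the cut edges of $H$. A maximum cut $\mathbf y$ contains at least half of all edges, so $\Phi(\mathbf y)\le2F(\mathbf y)$. Thus (1) would give a PTAS for the maximum cut problem, which implies P = NP [10]. □

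## 8. Conclusion

On planar graphs, and on graphs of fixed orientable genus, the QKP can be approximated in pseudo-polynomial time up to any fixed fraction of the frustration of an optimal solution. The weight constraint is met exactly, and this yields a PTAS for minimum bisection on these graphs.

The exponent of $n$ in our running times grows with $1/\varepsilon$, because the dynamic programs enumerate the positions of the starred edges on a level cycle. Theorem 7.1 does not exclude a running time of the form $h(\varepsilon)\,(nb)^{O(1)}$, and we do not know whether one exists.

We also do not know whether (1) can be achieved in pseudo-polynomial time for every class of supports with an excluded minor. Our level cycles come from duality, and such an extension would need a substitute for them.
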